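\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ri}{{\rm i}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\Ae}{A_{\rm eff}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{On the Error Diffusion Model of Linearized Multi-scale Sine Networks with Width Proportional to the Domain Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yuan, Liu, Zhang and Cai modeled the training error of a two-layer multi-scale sine network by a diffusion equation in the frequency variable, sending first the width $N$ and then the domain $\Omega$ to infinity. We ask what happens when the two grow together. We consider Gaussian initialization, gradient flow linearized at initialization, a growing cube in any dimension $d$, fixed times, and a fixed square-integrable initial error. The diffusion model is the limit for all such errors if and only if $N/|\Omega|\to\infty$. If $N/|\Omega|$ has a finite positive limit, we obtain a different model, in which frequency space splits along an explicit sphere. Inside, the error solves a diffusion equation with the original reaction term, an effective diffusion coefficient and no flux through the sphere. Outside, convergence is only weak, there is no diffusion, and relaxation is not a single exponential. At high frequencies most of the error remains in this model for all time. The effective coefficient is positive everywhere inside the sphere if $d\ge2$, and vanishes earlier if $d=1$. With dyadic scales and fixed $N/|\Omega|$, adding scales eventually shrinks the sphere to a point.
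\end{abstract}

\section{Introduction}
Neural networks trained by gradient descent tend to fit low frequencies before high ones \cite{rahaman}. The multi-scale deep neural network (MscaleDNN) \cite{caixu} counters this spectral bias by feeding rescaled copies of the input to parallel subnetworks. Wang, Yuan, Liu, Zhang and Cai \cite{wang} explained the effect for two layers and the sine activation. Starting from the neural tangent kernel (NTK) \cite{jacot}, they obtained a reaction--diffusion equation for the Fourier transform of the error. Its coefficients are positive at every frequency, and they spread out as scales are added. Related equations have been derived for other two-layer networks \cite{luo}, for Fourier features \cite{molina1,molina3} and for physics-informed networks \cite{molina2}. All of them start from the infinite-width kernel.

The derivation in \cite{wang} sends the width $N$ to infinity, and afterwards the domain $\Omega$. These limits compete. A sine neuron senses the transformed error at a single frequency, whereas that function has $|\Omega|$ degrees of freedom per unit volume of frequency space. How many neurons are needed for the error to diffuse, and which equation holds when there are fewer?

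To our knowledge this question has not been studied. Finite-width guarantees based on matrix concentration, such as \cite{avron}, need a logarithmic surplus of features and show closeness to the infinite-width kernel. Exact proportional asymptotics such as \cite{mei} let the input dimension diverge. In sampling theory, Landau's density condition \cite{landau} is only necessary. Bass and Gr\"ochenig showed that a Poisson process of constant intensity is never a set of stable sampling \cite{bg1}, and their positive results also carry a logarithm \cite{bg2}.

We answer the question for the network of \cite{wang}, with the NTK frozen at its finite-width initial value and with a fixed initial error in $L^2(\R^d)$. There are three main results.

i) If $N/|\Omega|\to\nu\in(0,\infty)$, the dynamics have a deterministic weak limit (Theorem \ref{thm:limit}). Its nature changes on the sphere of frequencies where there is exactly one inner weight per degree of freedom.

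ii) Outside that sphere the effective diffusion coefficient is zero. Inside it the reaction coefficient is that of \cite{wang}, and for $d\ge2$ the diffusion coefficient is positive (Theorem \ref{thm:coef}).

iii) The model of \cite{wang} is the limit for all initial errors exactly when $N/|\Omega|\to\infty$, with no logarithmic factor (Corollary \ref{cor:iff}).

The mechanism is that the inner weights sense only the gradient of the transformed error. Where neurons are sparse, the error can develop fine wrinkles that hide its gradient from all of them. Our cell problems and oscillating test functions follow classical homogenization \cite{pv,tartar}, and the behavior outside the sphere resembles the memory effect in double porosity models \cite{adh}. The main additional work is to locate the transition for gradient samples with random phases.

Section 2 reviews the network and the diffusion model. Section 3 introduces the effective model and states the results. Section 4 analyzes its coefficients, Section 5 proves convergence, and Section 6 concludes. A stability estimate is proved in Appendix A.

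\section{A review of the MscaleDNN and its diffusion model}
Fix $d\ge1$, $s\ge0$ and scales $\alpha_0,\dots,\alpha_s>0$. Let $Q=[-\frac12,\frac12]^d$, $\Omega=LQ$ and $N=(s+1)q$. The network is
\[
\mathcal N_s(x)=\frac1{\sqrt N}\sum_{j=0}^s\alpha_j^d\sum_{k=1}^q\sin(\alpha_j\theta_{jk}\cdot x+b_{jk}).
\]
The inner weights $\theta_{jk}\in\R^d$ and the biases $b_{jk}$ are trained, starting from independent standard Gaussians. Let $\Theta(x,x')$ be the inner product of the parameter gradients of $\mathcal N_s(x)$ and $\mathcal N_s(x')$ at initialization. For a deterministic real $\eta_0\in L^2(\R^d)$ we study
\begin{equation}\label{flow}
\partial_t\eta_L(x,t)=-\int_\Omega\Theta(x,x')\eta_L(x',t)\,dx',\qquad \eta_L(\cdot,0)=\eta_0|_\Omega .
\end{equation}
This is the linearized, or lazy \cite{chizat}, gradient flow for the loss $\frac12\int_\Omega|\mathcal N_s-f|^2$. It describes, to first order in $\eps$, the error for the target $f=\mathcal N_s|_{t=0}-\eps\eta_0$.

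Put $u_L(\xi,t)=\int_\Omega\eta_L(x,t)e^{-2\pi\ri\xi\cdot x}dx$ and $u_0=\hat\eta_0$. These functions lie in the real Hilbert space $\mathcal H$ of all $v\in L^2(\R^d;\C)$ with $v(-\xi)=\overline{v(\xi)}$. All inner products below are real, and we write $v=v^++\ri v^-$. The \emph{spectrum} of a function is the support of its Fourier transform. Thus $u_L$ lies in the subspace $\mathcal H_L$ of functions with spectrum in $\Omega$.

The frequency $\xi_{jk}=\alpha_j\theta_{jk}/2\pi$ of a neuron has density
\[
\widehat{\mathcal G}_j(\xi)=(2\pi)^{d/2}\alpha_j^{-d}e^{-2\pi^2|\xi|^2/\alpha_j^2}.
\]
Let $X_L$ consist of the $2N$ points $\pm\xi_{jk}$, carrying the marks $(j,\pm b_{jk})$. At a point with mark $(j,b)$ define
\[
\sS z=\frac{\alpha_j^{d+1}}{2\pi}\Im(e^{-\ri b}z),\qquad \sR z=\alpha_j^d\Re(e^{-\ri b}z),\qquad Dv=\sS\nabla v\in\R^d .
\]
Since $\int\eta(x)\sin(2\pi\xi\cdot x+b)dx=-\Im(e^{-\ri b}\hat\eta(\xi))$, the quadratic form of $\Theta$, expressed through $v=\hat\eta\in\mathcal H_L$, is
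\begin{equation}\label{form}
\mathcal E_L(v)=\frac1{2N}\sum_{\xi\in X_L}\big(|Dv(\xi)|^2+|\sR v(\xi)|^2\big).
\end{equation}
Replacing this form by its expectation gives the diffusion model of \cite{wang},
\begin{equation}\label{old}
\partial_tu^\pm=\nabla\cdot(A_s^\mp\nabla u^\pm)-B_s^\pm u^\pm,\qquad\xi\in\R^d,
\end{equation}
where
\[
A_s^\pm=\frac{1\pm e^{-2}}{8\pi^2(s+1)}\sum_j\alpha_j^{2d+2}\widehat{\mathcal G}_j,\qquad
B_s^\pm=\frac{1\pm e^{-2}}{2(s+1)}\sum_j\alpha_j^{2d}\widehat{\mathcal G}_j .
\]

\section{Effective error model at finite neuron density}
Suppose that $L\to\infty$ and $N/L^d\to\nu\in(0,\infty)$. The number of inner weights per degree of freedom at frequency $\xi$ tends to
\begin{equation}\label{rho}
\varrho(\xi)=\frac{d\,\nu}{s+1}\sum_{j=0}^s\widehat{\mathcal G}_j(\xi).
\end{equation}
Define $K\ge0$ by $\{\varrho>1\}=\{|\xi|<K\}$.

In the variable $y=L\xi$, the set $X_L$ looks near $\xi$ like a marked Poisson process $\Pi$. Its points of scale $j$ have intensity $r_j(\xi)=2\nu\widehat{\mathcal G}_j(\xi)/(s+1)$, and its phases $b$ are standard Gaussian. We write $\mathbf r=(r_j)$. The total intensity is $r=2\varrho/d$.

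We call a function \emph{band-limited} if its spectrum lies in $Q$. A \emph{field} is a stationary complex process $\phi(y)=\Phi(\Pi-y)$ with band-limited paths and $\|\phi\|^2=\E|\phi(0)|^2<\infty$. A \emph{marking} is a family $w(y)$, $y\in\Pi$, that depends on $\Pi$ in the same covariant way. Its norm is given by
\[
\|w\|_\Pi^2=\frac1{2\nu}\E\sum_{y\in\Pi\cap Q}|w(y)|^2 .
\]
A field is \emph{regular} if $\|\phi\|_\Pi<\infty$.

Fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ near $Q$, and put $\ip y=1+|y|$. Since $\phi=\phi*\kappa$, we have $|\phi(y)|+|\nabla\phi(y)|\le Z\ip y^d$ with $\E Z^2\le C\|\phi\|^2$. By Fatou's lemma and convexity, $\|D\phi\|_\Pi$ and $\|\sR\phi\|_\Pi$ are therefore weakly lower semicontinuous.

For $p\in\C^d$, $z\in\C$ and $\lambda>0$, and with intensities $\mathbf r(\xi)$, define
\begin{align}
a_\xi(p)&=\inf_\phi\|\sS p+D\phi\|_\Pi^2,\label{cella}\\
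m_\xi(z)&=\inf\big\{\lambda\|\phi\|^2+\|\sR\phi\|_\Pi^2:\ D\phi=0\text{ on }\Pi,\ \E\phi=z\big\}.\label{cellm}
\end{align}
These are real quadratic forms, and we use the same letters for their bilinear forms. By the symmetries of $Q$ and the symmetry $(\phi,b)\mapsto(\bar\phi,-b)$, the form $m_\xi$ is diagonal in the basis $z_+=1$, $z_-=\ri$, and
\[
a_\xi(p)=\Ae^-(\xi)|\Re p|^2+\Ae^+(\xi)|\Im p|^2 .
\]
The closed form $\|\sR\phi\|_\Pi^2$ on $\{D\phi=0\}$ defines a self-adjoint operator $H\ge0$ on the closure of its domain. Let $\mu_\xi^\pm$ be the spectral measure of $H$ at the constant field $z_\pm$. This probability measure has mean $\|\sR z_\pm\|_\Pi^2=B_s^\pm(\xi)$. The variational formula for the resolvent gives
\begin{equation}\label{stielt}
\frac1{m_\xi(z_\pm)}=\int\frac{d\mu_\xi^\pm(\omega)}{\lambda+\omega}.
\end{equation}
Put $M^\pm(\xi,t)=\int e^{-t\omega}d\mu_\xi^\pm(\omega)$.

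\medskip\noindent({\bf Effective Model}) Starting from $u_0$, let
\begin{equation}\label{new}
\begin{aligned}
\partial_tu^\pm&=\nabla\cdot(\Ae^\mp\nabla u^\pm)-B_s^\pm u^\pm, &&|\xi|<K,\\
u^\pm(\xi,t)&=M^\pm(\xi,t)\,u_0^\pm(\xi), &&|\xi|>K.
\end{aligned}
\end{equation}
The first equation has no-flux boundary conditions. Precisely, it is generated by the form $\int_{|\xi|<K}(\Ae^\mp|\nabla v|^2+B_s^\pm v^2)$ on all $L^2$ functions of finite energy that are locally $H^1$ in the interior of $\{\Ae^\mp>0\}$.

\begin{theorem}\label{thm:limit}
Let $u_L$ come from the linearized flow \eqref{flow}, let $N/L^d\to\nu\in(0,\infty)$, and let $u$ solve \eqref{new}. For every $t>0$ and $f\in\mathcal H$, in probability,
\[
\ip{u_L(t),f}\to\ip{u(t),f},\qquad \|u_L(t)\|^2\to\ip{u(2t),u_0}.
\]
Moreover, $\|u_L(t)-u(t)\|\to0$ in probability if and only if $u_0=0$ a.e.\ on $\{|\xi|>K\}$.
\end{theorem}

\begin{theorem}\label{thm:coef}
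The coefficients of \eqref{new} have the following properties.

{\rm(a)} The functions $\Ae^\pm$ are radial and nonincreasing, vanish for $|\xi|>K$, and satisfy $A_s^\pm-C/\nu\le\Ae^\pm\le A_s^\pm$. Here $C$ depends only on $d$ and the scales.

{\rm(b)} If $d\ge2$, then $\Ae^\pm>0$ for $|\xi|<K$. If $d=1$, then $\Ae^\pm=0$ wherever $\varrho<\pi/2$.

{\rm(c)} The measure $\mu_\xi^\pm$ is a point mass for $|\xi|<K$ and is not one for $|\xi|>K$. In the latter case $M^\pm(\xi,t)>e^{-tB_s^\pm(\xi)}$ for $t>0$.

{\rm(d)} For all $\xi$ and $t$ we have $M^\pm(\xi,t)\ge1-2^{d+1}\varrho(\xi)/d$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $L\to\infty$. Then $u_L(t)$ converges in norm, in probability, to the solution of \eqref{old} for all $\eta_0$ and $t$ if and only if $N/L^d\to\infty$. If $N/L^d\to0$, then $u_L(t)\to u_0$ in the same sense.
\end{corollary}

\begin{corollary}\label{cor:scales}
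Let $\alpha_j=2^j$. Then $K^d\le C_d\,\nu/(s+1)$, and $K=0$ once $s+1\ge C_d\,\nu$. As $\nu\to\infty$, the maximum of $K$ over $s$ is of order $(\nu/\log\nu)^{1/d}$.
\end{corollary}

\begin{proof}
The sum $\sum_j\widehat{\mathcal G}_j(\xi)$ is at most $C|\xi|^{-d}$ and at most $Ce^{-2\pi^2|\xi|^2/4^s}$. This gives the first two claims, and $K\le C2^s\sqrt{\log\nu}$ for large $\nu$. For the upper bound on the maximum, use the last estimate if $2^{sd}\le\sqrt\nu$ and the first claim otherwise. For the lower bound, take $2^{sd}\asymp\nu$ and note that the sum is at least $c|\xi|^{-d}$ for $1\le|\xi|\le2^s$.
\end{proof}

\section{Analysis of the effective coefficients}
We repeatedly use the Mecke formula \cite{lp},
\[
\E\sum_{x\in\Pi}h(x,\Pi\setminus x)=\E\int h(x,\Pi)\,dx .
\]
For marked points $x$, the symbol $dx$ denotes the intensity measure.

\subsection{The critical intensity}
Let $PW$ be the real Hilbert space of band-limited functions in $L^2(\R^d;\C)$. For a closed subspace $\mathcal V$ put $\sigma_{\mathcal V}(y)=\sum_n|f_n(y)|^2$, where $(f_n)$ is any orthonormal basis or Parseval frame of $\mathcal V$. Note that $\sigma_{PW}=2$.

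\begin{lemma}\label{lem:jets}
Suppose that $\limsup_{T\to\infty}T^{-d}\int_{|y|<T}\sigma_{\mathcal V}>0$. Then, for almost every marked point $x$, the map $f\mapsto(Df(x),\sR f(x))$ sends $\mathcal V$ onto $\R^{d+1}$.
\end{lemma}

\begin{proof}
Up to nonzero factors, the map is the gradient of $g(y,b)=\Im(e^{-\ri b}f(y))$ in $(y,b)$. Its minors are analytic. So if the claim fails, its rank is at most $d$ everywhere. Near a point of maximal rank, Cramer's rule gives a nonvanishing analytic vector field $(V,V_0)$ such that
\[
V\cdot\nabla_yg+V_0\,\partial_bg=0\qquad\text{for all }f\in\mathcal V.
\]
On a smaller product of balls we may assume that $V_0\equiv0$ or $V_0\equiv1$.

Choose two phases there with $\beta=b_2-b_1\in(0,\pi/2)$. The functions $g_l=g(\cdot,b_l)$, $l=1,2$, determine $f$. Put $V_l=V(\cdot,b_l)$. If $V_0\equiv0$, then $V_l\cdot\nabla g_l=0$. If $V_0\equiv1$, the addition formula gives $g_2=P_1g_1$ and $g_1=P_2g_2$, where
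\[
P_1=\cos\beta-\sin\beta\,V_1\cdot\nabla,\qquad P_2=\cos\beta+\sin\beta\,V_2\cdot\nabla .
\]
The operators $P_2P_1-1$ and $P_1P_2-1$ either have positive order or equal $-\sin^2\beta$. In all cases each $g_l$ solves a nonzero linear analytic equation of order at most two, which does not depend on $f$.

Take a point $y_0$ at which both principal symbols are nonzero. The Taylor polynomial of $g_l$ of degree $n$ at $y_0$ is determined by $O(n^{d-1})$ Cauchy data on a noncharacteristic hyperplane. Hence the functions in $\mathcal V$ that vanish to order $n$ at $y_0$ form a subspace of codimension $O(n^{d-1})$. On that subspace Taylor's formula gives
\[
|f(y)|\le(\pi\sqrt d\,|y-y_0|)^n\|f\|/n! .
\]
If $n$ is a large multiple of $T$, this is at most $2^{-n}\|f\|$ for $|y|<T$. Thus $\int_{|y|<T}\sigma_{\mathcal V}=O(T^{d-1})$, a contradiction.
\end{proof}

The inequality in \eqref{trace} below is a trace comparison of the type used in \cite{landau,rs}. The lemma turns it into an equality.

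\begin{proposition}\label{prop:count}
Let $\mathcal V(\Pi)=\{f\in PW:Df=0\text{ on }\Pi\}$. If $r\ge2/d$, then $\mathcal V(\Pi)=0$ almost surely. If $r<2/d$, then $\mathcal V(\Pi)$ almost surely satisfies the conclusion of Lemma \ref{lem:jets}.
\end{proposition}

\begin{proof}
The operator $D:PW\to\ell^2(\Pi;\R^d)$, on its maximal domain, is closed and densely defined. Let $U$ be the partial isometry in its polar decomposition, and let $e_{x,l}$ be the standard basis of $\ell^2(\Pi;\R^d)$. The functions $U^*e_{x,l}$ form a Parseval frame of $\mathcal V(\Pi)^\perp$. Put $\bar\sigma=\E\sigma_{\mathcal V(\Pi)}(0)$. By stationarity,
\begin{equation}\label{trace}
2-\bar\sigma=\E\int_Q\sum_{x\in\Pi,\,l}|U^*e_{x,l}(y)|^2dy=\E\sum_{x\in\Pi\cap Q,\,l}\|U^*e_{x,l}\|^2\le dr .
\end{equation}
So $r<2/d$ implies $\bar\sigma>0$.

Whenever $\bar\sigma>0$, the ergodic theorem shows that Lemma \ref{lem:jets} applies. By the Mecke formula, for every $x\in\Pi$ the map $f\mapsto Df(x)$ then sends $\mathcal V(\Pi\setminus x)$ onto $\R^d$. Thus every $e_{x,l}$ is in the range of $D$, equality holds in \eqref{trace}, and $dr<2$.
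\end{proof}

Above the critical intensity we need a quantitative statement. It is proved in Appendix A.

\begin{proposition}\label{prop:stab}
Let $r>2/d$. There are $k\ge d$ and an almost surely finite $W$, not depending on the marks $j$, such that
\begin{equation}\label{stab}
\sup_{y\in\R^d}\ip y^{-2k}|\nabla f(y)|\le W\sup_{y\in\Pi}\ip y^{-k}|Df(y)|
\end{equation}
for all band-limited $f$ with $\nabla f=O(\ip y^d)$. We have $\E W^6<\infty$ if $d\ge2$, and also if $d=1$ and $r$ is large enough. If $d=1$ and $|f'|$ is even, the points $y>0$ suffice on the right.
\end{proposition}

\subsection{Stationary fields below the critical intensity}
Proposition \ref{prop:count} produces functions in $L^2$, and the sum of their translates need not converge. We overcome this by thinning.

Let $\Pi$ be obtained from a Poisson process $\Pi'$ by keeping each point with probability $\vartheta\in(0,1)$. Write $J=\E[\,\cdot\,|\Pi]$, acting on fields and on markings. Let $\Delta_x$ denote the change caused by adding the marked point $x$. If $\zeta$ is a square-integrable function of one of the two processes and $\zeta'$ is its conditional expectation given the other, then
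\begin{equation}\label{fock}
\E\int|\Delta_x\zeta'|^2dx\le C_\vartheta\,\E|\zeta|^2,\qquad\text{and $\zeta'=0$ only if $\zeta=0$.}
\end{equation}
Indeed, the Fock space isometry \cite{lp} states that $\E|\zeta|^2=\sum_{n\ge0}t_n$, where $t_n=\frac1{n!}\int|\E\Delta_{x_1}\cdots\Delta_{x_n}\zeta|^2$. For $\zeta'$ the terms are $\vartheta^nt_n$, and the left side of \eqref{fock} is $\sum n\vartheta^nt_n$.

\begin{lemma}\label{lem:reg}
For every field $\phi$ of $\Pi'$ we have $\|J\phi\|_\Pi\le C\|\phi\|$, with $C$ independent of $\phi$. Passing from $\phi$ to $J\phi$ preserves the constraints in \eqref{cellm} and does not increase the quantities minimized in \eqref{cella} and \eqref{cellm}.
\end{lemma}

\begin{proof}
By \eqref{fock} and stationarity, $\E\int|\Delta_0J\phi(y)|^2dy\le C\|\phi\|^2$, where the mark of the added point is averaged. A band-limited function is bounded by its $L^2$ norm. Hence $\E|J\phi(0)+\Delta_0J\phi(0)|^2\le C\|\phi\|^2$, which is the first claim by the Mecke formula. The second is Jensen's inequality.
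\end{proof}

For a bounded complex function $\tau$ of the marks, stationarity and $\phi=\phi*\kappa$ give
\begin{equation}\label{shot}
\ip{\tau,\phi}_\Pi=\frac1{2\nu}\Re\E\big[\bar h\,\phi(0)\big],\qquad h=\sum_{y\in\Pi}\kappa(y)\tau(y).
\end{equation}

\begin{proposition}\label{prop:free}
Let $r<2/d$.

{\rm(a)} Every $\R^d$-valued marking of finite norm is a limit of markings $D\phi$ with $\phi$ regular.

{\rm(b)} For $z\ne0$ there is a regular $\phi$ with $\E\phi=0$, $D\phi=0$ and $\ip{\sR z,\sR\phi}_\Pi>0$.
\end{proposition}

\begin{proof}
Take $\Pi'$ with total intensity $r'=r/\vartheta<2/d$. Let $(w,w_0)$ be an $\R^d\times\R$-valued marking of $\Pi'$ of finite norm. For a marked point $x$, let $f_x(\cdot\,;\Pi')$ be the element of $\mathcal V(\Pi')$ of least norm with
\[
(Df_x(x),\sR f_x(x))=(w,w_0)(x;\Pi'\cup x).
\]
It exists by Proposition \ref{prop:count}. Where $\|f_x\|>n$, replace both $f_x$ and the marking by zero. The truncated markings $(w^n,w_0^n)$ converge to $(w,w_0)$ as $n\to\infty$. Define
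\[
\Phi_T=\sum_{x\in\Pi',\,|x|<T}f_x(\cdot\,;\Pi'\setminus x)-\int_{|x|<T}f_x(\cdot\,;\Pi')\,dx .
\]
At a point $y\in\Pi'$ with $|y|<T$, only the term $x=y$ contributes to $D\Phi_T$. Thus $D\Phi_T(y)=w^n(y)$.

For a bounded function $\zeta$ of $\Pi$, with $\zeta'=\E[\zeta|\Pi']$, the Mecke formula gives
\begin{equation}\label{dual}
\E[\zeta\,\Phi_T(y)]=\E\int_{|x|<T}\Delta_x\zeta'\,f_x(y)\,dx .
\end{equation}
By stationarity, $\E\int|f_x(y)|^2dx\le r'n^2$. So \eqref{fock} shows that $J\Phi_T(y)$ is bounded in mean square, uniformly in $y$ and $T$, and converges as $T\to\infty$. The limit $\phi$ does not depend on the center of the truncation, and is therefore a field. Its mean is zero. Convolution with $\kappa$ shows that the convergence holds locally in $C^1$, in probability. Hence $D\phi=Jw^n$. The field $\phi$ is regular by Lemma \ref{lem:reg}, because the thinning can be done in two steps.

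The adjoint of $J$ on markings is injective by \eqref{fock} and the Mecke formula. So $J$ has dense range, which proves (a).

For (b) take $(w,w_0)=(0,\sR z)$. In the limit $T\to\infty$, formula \eqref{dual} extends to square-integrable $\zeta$. Apply it to $\zeta=\bar h$ from \eqref{shot}, with $\tau=\alpha_j^de^{\ri b}\sR z$. Then $\Delta_x\zeta'=\vartheta\kappa(x)\bar\tau(x)$. Stationarity and $f_x*\kappa=f_x$ yield $\ip{\sR z,\sR\phi}_\Pi=\vartheta\|w_0^n\|_{\Pi'}^2$, which is positive for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coef}}
{\bf Monotonicity and vanishing.} Conditional expectation onto a Poisson subprocess shows that $a$ and $m$ are nondecreasing in each $r_j$. They are therefore nonincreasing in $|\xi|$. The choice $\phi=0$ gives $\Ae^\pm\le A_s^\pm$. Proposition \ref{prop:free}(a) gives $a_\xi=0$ for $|\xi|>K$.

{\bf Positivity.} Suppose that $\E W^6<\infty$. Apply \eqref{stab} to $f=p\cdot y+\phi$ and bound the supremum on the right by the $\ell^2$ norm. H\"older's inequality gives
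\begin{equation}\label{holder}
\big(\E|p+\nabla\phi(0)|^{3/2}\big)^{2/3}\le C\sqrt\nu\,\|\sS p+D\phi\|_\Pi .
\end{equation}
The left side is at least $|p|$. This proves (b) for $d\ge2$.

{\bf The lower bound in (a).} Fix an intensity $r_0\ge1$ for which $\E W^6<\infty$. If $r\le r_0$, then $A_s^\pm\le C/\nu$ and there is nothing to prove. Otherwise, derive \eqref{holder} using only an independent thinning of $\Pi$ of intensity $r_0$. This gives
\[
\big(\E|\nabla\phi(0)|^{3/2}\big)^{2/3}\le C\sqrt{\nu/r}\,\|D\phi\|_\Pi .
\]
Now express $\ip{\sS p,D\phi}_\Pi$ by \eqref{shot}. Since $\E\nabla\phi=0$, we may replace $h$ by $h-\E h$, whose $L^3$ norm is at most $C\sqrt r|p|$. Hence $|\ip{\sS p,D\phi}_\Pi|\le C\nu^{-1/2}|p|\,\|D\phi\|_\Pi$. Expanding the square in \eqref{cella} gives $a_\xi(p)\ge\|\sS p\|_\Pi^2-C|p|^2/\nu$.

{\bf The case $d=1$.} Let $F$ be a bounded field and $F_T$ its moving average over a length $T$. Then $F-F_T$ is the derivative of a bounded field, and $F_T\to\E F$ boundedly and almost surely. Therefore
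\begin{equation}\label{oned}
\sS(F-\E F)\text{ is a limit of markings }D\phi .
\end{equation}
In particular $a_\xi(p)\le C|p|^2\|F\|_\Pi^2$ whenever $\E F=1$.

For $\ell\ge1$ consider the nonnegative band-limited function
\[
g(y)=\frac{\sin^2\big(\frac\pi2\sqrt{y^2-\ell^2}\big)}{y^2-\ell^2}.
\]
It satisfies $\int g\ge c\,\ell^{-2}e^{\pi\ell}$ and $\int_{|y|>\ell}g\le C$. Let $1_x$ indicate that $[x-\ell,x+\ell]$ contains no point of $\Pi$, an event of probability $e^{-2r\ell}$. Take
\[
F(y)=e^{2r\ell}\int g(y-x)1_x\,dx\Big/\int g .
\]
At $y\in\Pi$ only $|x-y|>\ell$ contributes. The Mecke formula and Minkowski's inequality give $\|F\|_\Pi^2\le C\ell^4e^{2(r-\pi)\ell}$. This tends to zero if $r=2\varrho<\pi$, completing (b).

{\bf Part (c).} If $r>2/d$, then \eqref{stab} and ergodicity show that $D\phi=0$ only for constants. So $m_\xi(z_\pm)=\lambda+B_s^\pm$, and $\mu_\xi^\pm$ is a point mass. If $r<2/d$, Proposition \ref{prop:free}(b) shows that $z_\pm$ is not an eigenvector of $H$. The last claim is the strict Jensen inequality.

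{\bf Part (d).} Let $\mathcal V$ consist of the $L^2$ functions with spectrum in $Q/2$ that vanish on $\Pi$. Then $F=2^{d-1}\sigma_{\mathcal V}$ is a field with $0\le F\le1$. It vanishes on $\Pi$ together with its gradient, so $z_\pm F\in\ker H$. The computation \eqref{trace}, with two real conditions per point, gives $\E F\ge1-2^dr$. When this is positive,
\[
\mu_\xi^\pm(\{0\})\ge(\E F)^2/\E F^2\ge1-2^dr .
\]
Since $r=2\varrho/d$, the theorem is proved.

\section{Convergence to the effective model}
Fix $\lambda>0$ and $f\in\mathcal H$. Put
\[
\mathcal F_L(v)=\lambda\|v\|^2+\mathcal E_L(v),\qquad \mathcal F(v)=\int\big(a_\xi(\nabla v)+m_\xi(v)\big)d\xi,
\]
where $\mathcal F=\infty$ unless $v$ has the regularity specified after \eqref{new}. Define
\[
G_L=\sup_{v\in\mathcal H_L}\{2\ip{f,v}-\mathcal F_L(v)\},\qquad G=\sup_{v\in\mathcal H}\{2\ip{f,v}-\mathcal F(v)\}.
\]
We first show that $G_L\to G$ in probability.

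\subsection{Localization}
Let $\Lambda=L\pm\sqrt L$, and let $I$ be an open cube with $I\cap(-I)=\emptyset$. We use three elementary facts.

\emph{Comparison.} Fix intensities strictly below all values of $\mathbf r$ on $\bar I$. A Poisson process $\Pi$ with these intensities can be coupled with $X_L$ so that $\Pi\cap\Lambda I\subset\Lambda X_L$, marks included, with probability tending to one. For intensities strictly above, we can instead have $\Lambda(X_L\cap I)\subset\Pi$. To see this, compare $q$ with a Poisson variable of mean $(1\mp\eps)q$, and then delete or add independent points.

\emph{Averaging.} Write $\sum'=(2\nu\Lambda^d)^{-1}\sum_{y\in\Pi}$, with functions of $\xi$ evaluated at $y/\Lambda$. For a bounded, compactly supported, Riemann integrable $\varphi$, the ergodic theorem gives $\sum'\varphi\,w\cdot\tilde w\to\ip{w,\tilde w}_\Pi\int\varphi$ in probability. The same holds for integrals of fields. Note that $\nu\Lambda^d/N\to1$.

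\emph{Cutoffs.} If $\varphi\in C_c^\infty$, cutting its spectrum smoothly to $\sqrt L\,Q$ changes it by $O(L^{-n})$ in each Schwartz seminorm, for every $n$. Fields grow polynomially, and $\|v\|_{C^1}\le CL^{1+d/2}\|v\|$ on $\mathcal H_L$. So this modification changes every sum and integral below by $o(1/L)$ in probability, uniformly for bounded $\|v\|$. We leave it out of the notation.

\subsection{The upper bound on $G_L$}
Take $\Lambda=L+\sqrt L$. We use only countably many convergences in probability, indexed by rational cubes and parameters and by dense sets of test functions. Along a subsequence they hold almost surely, and we fix such an outcome. The maximizers $v_L$ satisfy $\mathcal F_L(v_L)\le\|f\|^2/\lambda$. It suffices to prove
\begin{equation}\label{liminf}
\liminf\mathcal F_L(v_L)\ge\mathcal F(v)\qquad\text{whenever }v_L\rightharpoonup v .
\end{equation}
Fix a cube $I$ with $0\notin\bar I$, and $\xi_*$ with $|\xi_*|>\max_{\bar I}|\xi|$. The Poisson processes below are contained in $\Lambda X_L$ on $\Lambda I$.

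{\bf Step 1 (Transfer of stationary identities).} Suppose that markings $w,\tau$ of finite norm and a field $\psi$ satisfy
\begin{equation}\label{ident}
\ip{w,D\phi}_\Pi+\ip{\tau,\phi}_\Pi+\ip{\psi,\phi}=0\qquad\text{for all bounded fields }\phi .
\end{equation}
Insert $\phi(y)=\int g(y-x)\zeta(\Pi-x)dx$, with $g$ a band-limited Schwartz function and $\zeta$ real and bounded. By stationarity and separability we obtain, almost surely for all such $g$,
\begin{equation}\label{path}
\frac1{2\nu}\sum_\Pi\big(w\cdot Dg+\Re\bar\tau g\big)+\Re\int\bar\psi g=0 .
\end{equation}
For real $\varphi\in C_c^\infty(I)$, the choice $g(y)=(\varphi v_L)(y/\Lambda)$ gives
\begin{equation}\label{transfer}
\frac1\Lambda{\sum}'w\cdot D(\varphi v_L)+{\sum}'\varphi\Re\bar\tau v_L+\Re\int\overline{\psi(\Lambda\xi)}\,\varphi v_L\,d\xi=o(1/L).
\end{equation}
The first term tends to zero. Indeed, $D(\varphi v_L)=\varphi Dv_L+\nabla\varphi\,\sS v_L$, and $\sum'1_I|Dv_L|^2$ is bounded. Each unit lattice cell meeting $\Lambda I$ contains at most $\log L$ points with probability tending to one. Hence the Plancherel--P\'olya inequality gives $\sum'1_I|v_L|^2\le C\log L$.

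{\bf Step 2 (Terms without derivatives).} Use intensities $\mathbf r(\xi_*)$. In \eqref{cellm}, replace the constraint $D\phi=0$ by the penalty $n\|D\phi\|_\Pi^2$. Call the minimum $m^n(z)$ and the minimizer $\phi_z$, which is real-linear in $z$. By weak lower semicontinuity, $m^n\uparrow m_{\xi_*}$. The Euler--Lagrange equation
\[
n\ip{D\phi_z,D\phi}_\Pi+\ip{\sR\phi_z,\sR\phi}_\Pi+\lambda\ip{\phi_z,\phi}=m^n(z,\E\phi)
\]
has the form \eqref{ident}. For $\Phi\in C_c^\infty(I;\C)$, compare $v_L$ with $\phi_{\Phi(\xi)}(\Lambda\xi)$ by the inequality $x^2\ge2xx'-x'^2$. Equation \eqref{transfer} and averaging give
\[
\liminf\Big(\lambda\int_I|v_L|^2+\frac1{2N}\sum_{X_L\cap I}|\sR v_L|^2\Big)\ge\int_I\big(2m^n(\Phi,v)-m^n(\Phi)\big).
\]
Optimizing over $\Phi$ and $n$ gives the lower bound $\int_Im_{\xi_*}(v)$.

{\bf Step 3 (The gradient term).} Let $|\xi_*|<K$. Use processes $\Pi\subset\Pi'$ with intensities $\mathbf r(\xi_*)$ and $\mathbf r(\xi_*)/\vartheta$, where $\vartheta$ is close to one. In this step $\sum'$ runs over $\Pi'$. Let $w^0_p$ be the component of $\sS p$ orthogonal to all $D\phi$ of finite norm on $\Pi$, and put $w_p=J^*w^0_p$. For bounded fields $\phi$ of $\Pi'$,
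\[
\ip{w_p,D\phi}_{\Pi'}=0,\qquad\ip{w_p,\sS p'}_{\Pi'}=a_{\xi_*}(p,p'),\qquad\|w_p\|_{\Pi'}^2\le a_{\xi_*}(p).
\]
For each coordinate $l$, the functional $\Gamma(\phi)=\ip{w_{p,l},\sS\phi}_{\Pi'}=\ip{w^0_{p,l},\sS J\phi}_\Pi$ is bounded by $C\|\phi\|$, by Lemma \ref{lem:reg}. Since $D\phi=0$ only for constants, weak compactness gives
\[
|\Gamma(\phi-\E\phi)|\le\eps\|\phi\|+C_\eps\|D\phi\|_{\Pi'}\qquad\text{for every }\eps>0 .
\]
By the Hahn--Banach theorem, $\Gamma(\phi)=\Gamma(\E\phi)+\ip{\psi,\phi}+\ip{\tilde w,D\phi}_{\Pi'}$ with $\|\psi\|\le\eps$. Apply \eqref{transfer} to this identity and let $\eps\to0$. We find
\[
{\sum}'\varphi\,w_{p,l}\,\sS v_L\to\Gamma\Big(\int\varphi v\Big)\qquad\text{for every }\varphi .
\]
Next apply \eqref{transfer} to $(w,\tau,\psi)=(w_p,0,0)$ and multiply by $\Lambda$. This gives
\[
{\sum}'\varphi\,w_p\cdot Dv_L=-{\sum}'(w_p\cdot\nabla\varphi)\sS v_L+o(1)\to-\int a_{\xi_*}(p,v\nabla\varphi).
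\]
For $\Phi\in C_c^\infty(I;\C^d)$, comparison of $Dv_L$ with $w_{\Phi(\xi)}$ now yields
\[
\liminf\frac1{2N}\sum_{X_L\cap I}|Dv_L|^2\ge\int_I\big(2a_{\xi_*}(\Phi,\nabla v)-a_{\xi_*}(\Phi)\big),
\]
with $\nabla v$ understood as a distribution. Thus $v^\pm\in H^1(I)$ if $\Ae^\mp(\xi_*)>0$, and the lower limit is at least $\int_Ia_{\xi_*}(\nabla v)$.

Sum Steps 2 and 3 over a fine grid of cubes. The coefficients are monotone in $|\xi|$, hence continuous almost everywhere. Fatou's lemma proves \eqref{liminf}, provided that $v^\pm$ is $H^1$ across the origin when $\Ae^\mp$ is positive near it.

{\bf Step 4 (The origin).} A point is removable for $H^1$ if $d\ge2$. If $d=1$, the even function $v^+$ has no jump. It remains to treat $v^-$ when $d=1$ and $\Ae^+(\xi_*)>0$ for some $\xi_*>0$.

Take $I=(0,\xi_*/2)$ and $\Lambda=(1+\eps)L$, with $\eps$ so small that the comparison still holds for $\mathbf r(\xi_*)$. Let $w=w^0_\ri$. By \eqref{oned} and \eqref{path},
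\[
\sum_\Pi w\,\sS g=2\nu\Ae^+(\xi_*)\int\Im g .
\]
Choose a real $\chi$ with $\chi(-\infty)=0$ and $\chi(y)+\chi(-y)=1$, such that $\chi'$ is a Schwartz function with sufficiently small spectrum. For real even $\varphi\in C_c^\infty(-\xi_*/2,\xi_*/2)$, take $g(y)=\chi(y)(\varphi v_L')(y/\Lambda)$. Then $\int\Im g=\frac\Lambda2\int\varphi\,(v_L^-)'$.

By the Cauchy--Schwarz inequality, the points $y>0$ contribute at most $(C\|\varphi\|+o(1))\Lambda$ to the sum. For the other points, note that $|Dv_L|\le C\sqrt L$ on $X_L$ and $|v_L'|\le CL^{3/2}$ everywhere. The one-sided form of \eqref{stab} gives $|v_L'(y/\Lambda)|\le CW\sqrt L\ip y^{2k}$. Since $\chi$ decays rapidly at $-\infty$, the points $y<0$ contribute $o(L)$. Hence $|\int\varphi'v^-|\le C\|\varphi\|$, and $v^-$ is $H^1$ near the origin.

\subsection{The lower bound on $G_L$}
In the definition of $G$ we may restrict to $v\in C_c^\infty$. Indeed, on the ball where $\Ae^\mp>0$, replace $v^\pm(\xi)$ by $v^\pm(\xi/(1+\eps))$. By monotonicity this increases the gradient energy by at most a factor $1+O(\eps)$. The new function is $H^1$ up to the boundary and can be approximated by smooth functions. Outside the ball only approximation in $L^2$ is needed.

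Fix such a $v$ and take $\Lambda=L-\sqrt L$. Consider the cubes $I\subset\{\xi_1>0\}$ of a fine grid that meet the support of $v$ and satisfy $0\notin\bar I$. For each one make the following choices, in order.

First, let $z$ and $p$ be the values of $v$ and $\nabla v$ at the center. Choose $\xi_*$ with $|\xi_*|\ne K$ slightly below $\min_{\bar I}|\xi|$. For $\vartheta$ close to one, a process $\Pi$ of intensities $\vartheta\mathbf r(\xi_*)$ contains $\Lambda(X_L\cap I)$. Lemma \ref{lem:reg} provides regular fields $\phi,\chi$ with $D\phi=0$, $\E\phi=z$ and
\[
\lambda\|\phi\|^2+\|\sR\phi\|_\Pi^2\le m_{\xi_*}(z),\qquad\|\sS p+D\chi\|_\Pi^2\le a_{\xi_*}(p)+\eps .
\]
Second, choose $\varphi\in C_c^\infty(I;[0,1])$ equal to one on all but a fraction $\eps$ of $I$. Third, choose regular fields $\chi_1,\dots,\chi_d$ such that the markings $w_l=e_l\,\sS(\phi-z)+D\chi_l$ satisfy $\|\nabla\varphi\|_\infty\|w_l\|_\Pi\le\eps$. If $|\xi_*|>K$, this is possible by Proposition \ref{prop:free}(a). If $|\xi_*|<K$, we take $\phi=z$ and $\chi_l=0$.

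Obtain $v_L$ from $v$ by adding, for each cube, the function
\[
\varphi(\xi)\big(\phi(\Lambda\xi)-z\big)+\frac1\Lambda\Big(\varphi(\xi)\chi(\Lambda\xi)+\sum_l\partial_l\varphi(\xi)\chi_l(\Lambda\xi)\Big)
\]
and its Hermitian reflection. After the spectral cutoff of $v$ and $\varphi$, we have $v_L\in\mathcal H_L$. The term of order $\Lambda$ in $Dv_L$ vanishes on $X_L$ because $D\phi=0$. Up to terms that vanish in mean square, on $X_L\cap I$ we have
\[
Dv_L=\sS\nabla v+\varphi D\chi+\sum_l\partial_l\varphi\,w_l,\qquad v_L=v+\varphi(\phi-z).
\]
The second formula also holds in $L^2(I)$.

By averaging, $\ip{f,v_L}\to\ip{f,v}$. The contribution of $I$ to $\mathcal F_L(v_L)$ is in the limit at most $|I|(a_{\xi_*}(p)+m_{\xi_*}(z)+\eps')$, where $\eps'\to0$ with $\eps$ and the mesh. The same holds for $-I$. The cubes touching the origin contribute little, by the law of large numbers. The Riemann sums converge to $\mathcal F(v)$, and so $G_L\to G$ in probability.

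\subsection{Proofs of Theorem \ref{thm:limit} and Corollary \ref{cor:iff}}
Let $U_L(t)$ and $U(t)$ be the self-adjoint operators $u_0\mapsto u_L(t)$ and $u_0\mapsto u(t)$. As a function of $\lambda$, $G_L$ is the Stieltjes transform of a measure of mass at most $\|f\|^2$ whose Laplace transform is $\ip{f,U_L(t)f}$. By \eqref{stielt} and Theorem \ref{thm:coef}(a),(c), the same holds for $G$ and $U(t)$.

The functions $1/(\lambda+\omega)$ span a dense subspace of $C_0[0,\infty)$. Hence $\ip{f,U_L(t)f}\to\ip{f,U(t)f}$, and polarization gives weak convergence. The limit of the norm follows from $\|u_L(t)\|^2=\ip{u_L(2t),u_0}$. Consequently
\[
\|u_L(t)-u(t)\|^2\to\sum_\pm\int_{|\xi|>K}\big(M^\pm(\xi,2t)-M^\pm(\xi,t)^2\big)|u_0^\pm|^2d\xi .
\]
The bracket is a variance, which is positive by Theorem \ref{thm:coef}(c). This proves Theorem \ref{thm:limit}.

For the corollary, write $G^{(\nu)}$ for $G$, and $G^{(\infty)}$ for its analogue for \eqref{old}. If $q'\le q$, the form \eqref{form} is the average of the forms of all subnetworks with $q'$ neurons per scale. Since $G_L$ is convex in the form, $\E G_L$ is nonincreasing in $q$.

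If $N/L^d\to\infty$, it follows that $\limsup\E G_L\le G^{(\nu)}$ for every finite $\nu$. As $\nu\to\infty$ we have $K\to\infty$ and $\Ae^\pm\to A_s^\pm$ uniformly. Weak lower semicontinuity, applied to the maximizers, gives $\limsup G^{(\nu)}\le G^{(\infty)}$. Testing with smooth functions and using the law of large numbers gives $G_L\ge G^{(\infty)}-o(1)$ in probability. As $G_L$ is bounded, $G_L\to G^{(\infty)}$ in probability.

If $N/L^d\to0$, then $\liminf\E G_L\ge G^{(\nu)}$ for every $\nu>0$. By Theorem \ref{thm:coef}(d), $G^{(\nu)}\to\|f\|^2/\lambda$ as $\nu\to0$, and this is the largest possible value of $G_L$.

In both cases the limit is a semigroup, so the argument above gives convergence in norm. The ``only if'' part follows by passing to a subsequence along which $N/L^d$ has a finite limit.

\section{Conclusion and future work}
For linearized training of a two-layer sine MscaleDNN, error diffusion in frequency requires more than one inner weight per degree of freedom. For $d\ge2$ this is also sufficient. Additional scales share a fixed supply of neurons, so they enlarge the diffusive region only up to a point.

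Several questions remain. For $d=1$ we have only placed the onset of diffusion between $\varrho=\pi/2$ and a finite constant. A similar gap above the Nyquist density was observed numerically for least squares reconstruction in \cite{nordio}. We have no convergence rate and no closed formula for $\Ae^\pm$. Our results also do not cover nonlinear training, or an initial error that contains the random output of the untrained network.

\appendix
\section{Proof of Proposition \ref{prop:stab}}
The positive factors in $\sS$ affect only constants, so we set them equal to one. We first prove a local statement.

\begin{lemma}\label{lem:local}
Let $r>2/d$. There is $c>0$ such that, for every $k$ and $\ell\ge1$, the following holds with probability at least $1-C_ke^{-c\ell^d}$. Whenever $f$ is band-limited, $y_0\in[0,1]^d$, $|\nabla f(y_0)|=1$ and $|\nabla f(y)|\le\ip{y-y_0}^{2k}$ for all $y$, some $y\in\Pi\cap[0,\ell]^d$ has $|Df(y)|\ge e^{-\ell}$.
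\end{lemma}

\begin{proof}
We may assume that $f(y_0)=0$ and that $\ell$ is large. Split $\Pi$ into independent processes $\Pi_1,\Pi_2$ of intensities $r'>2/d$ and $r''>0$. Fix a small $\eps>0$, depending only on $d,r',r''$, and put $\delta=\eps^2/4$. In Steps 1--3 let $B=[T,2T]^d$ with $T$ large.

{\bf Step 1 (Finite-dimensional approximation).} The $L^2$ functions with spectrum in $(1+\eps)Q$ have a real orthonormal basis of sinc functions centered on $(1+\eps)^{-1}\mathbb Z^d$ and their multiples by $\ri$. Let $\mathcal T$ be spanned by those centered in the $\eps T$-neighborhood of $B$, taken in the maximum norm.

Let $\chi$ be the indicator of the $\eps T/2$-neighborhood, convolved with the probability density proportional to $\prod_l(\sin(\pi\eps y_l/n)/y_l)^n$. Here $n$ is the even integer nearest to $\eps^2T/2$. This density has spectrum in $\eps Q$. Its mass beyond a distance $R\ge\eps T/2$ is at most $T^C3^{-n}(\eps T/2R)^{n-2}$, and the same holds for its gradient. Truncating the Shannon series of $\chi f$ therefore gives $g\in\mathcal T$ with
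\begin{equation}\label{approx}
|\nabla f-\nabla g|\le e^{-\delta T}\quad\text{on }B .
\end{equation}

{\bf Step 2 ($\Pi_1$ controls almost all directions).} If $r'>2(1+\eps)^d/d$, then Proposition \ref{prop:count}, rescaled, shows that the sampling functionals of $\Pi_1$ span a dense subspace for the band $(1+\eps)Q$. Call a basis element $e$ \emph{good} if $\|e-D^*w\|\le\sqrt\eps$ for some $w$ of norm at most $R$, supported on the points of $\Pi_1$ within distance $R$ of its center. For large $R$ this has probability at least $1-\eps$.

These events have finite range of dependence. Hoeffding's inequality on sublattices shows that, outside probability $Ce^{-cT^d}$, at most a fraction $2\eps$ of the basis of $\mathcal T$ is bad. We may also assume that $\#(\Pi_1\cap B)\le2r'T^d$.

Let $\mathcal T_0$ be the spectral subspace of $D:\mathcal T\to\ell^2(\Pi_1\cap B)$ for the singular values below $\sqrt\eps/R$, including the kernel. Let $P_0$ be the projection onto it. If $e$ is good and centered at depth at least $R$ in $B$, then $|\ip{e,g_0}|\le2\sqrt\eps\|g_0\|$ for $g_0\in\mathcal T_0$. Hence
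\[
\dim\mathcal T_0=\sum_e\|P_0e\|^2\le C_d\,\eps T^d .
\]

{\bf Step 3 ($\Pi_2$ controls the rest).} Choose $\gamma>0$ such that $\Im(e^{-\ri b}z)\ge|z|/2$ has probability at least $2\gamma$ for every $z\in\C$. Condition on $\Pi_1$. For each $l$, the sets
\[
\{(y,b)\in B\times\R:\Im(e^{-\ri b}\partial_lg_0(y))>t\},\qquad g_0\in\mathcal T_0,\ t\in\R,
\]
have Vapnik--Chervonenkis dimension at most $V=\dim\mathcal T_0+1$. The net theorem \cite{behw} states that $n\ge\max(V,8/\gamma)$ independent points meet every such set of probability at least $\gamma$, except with probability $2(2en/V)^V2^{-\gamma n/2}$. Take $n=\lceil r''T^d/2\rceil$ and $\eps$ small. Then $\Pi_2$ meets all these sets outside probability $Ce^{-cT^d}$.

{\bf Step 4 (A cube on which $f$ is not too small).} Choose $l$ so that $h=\partial_lf$ has $|h(y_0)|\ge d^{-1/2}$. On any line through $y_0$, parametrized by arc length from $y_0$, the function $h$ extends to an entire function bounded by $C_k\ip\zeta^{2k}e^{\pi\sqrt d|\Im\zeta|}$. Take $\rho$ large in terms of $k$. By the submean inequality there is $\zeta$ with $|\zeta|=\rho$, $\Im\zeta\ge\rho/2$ and $\log|h(\zeta)|\ge-C_d\rho$. The Poisson inequality \cite{koosis},
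\[
\log|h(\zeta)|\le\pi\sqrt d\,\Im\zeta+\frac1\pi\int\frac{\Im\zeta\,\log|h(t)|}{|t-\zeta|^2}dt,
\]
then gives $\int_{|t|>\rho}t^{-2}\log^-|h(t)|\,dt\le C_d$. Integration over directions yields
\[
\int_{|y-y_0|>\rho}|y-y_0|^{-d-1}\log^-|h(y)|\,dy\le C_d .
\]
Consider the cubes $B$ with $T=2^{-j}\ell$, $1\le j\le j_0$, where $j_0$ is large in terms of $d$ and $\delta$ only. By Markov's inequality, $|h|\ge e^{-\delta T/2}$ on at least half of one of them.

{\bf Step 5 (Conclusion).} Assume the events of Steps 2 and 3 for all $j_0$ cubes, and let $B$ be the cube found in Step 4. Suppose that $|Df|<e^{-\ell}$ on $\Pi\cap B$. By \eqref{approx} and the definition of $\mathcal T_0$, the function $g_0=P_0g$ satisfies $|\nabla f-\nabla g_0|\le CT^{d/2}e^{-\delta T}$ on $B$. So the set where $\Im(e^{-\ri b}\partial_lg_0)>\frac14e^{-\delta T/2}$ has probability at least $\gamma$, and contains a point of $\Pi_2$. At that point $|Df|\ge\frac18e^{-\delta T/2}>e^{-\ell}$, a contradiction.
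\end{proof}

To deduce the proposition, let $\ell_n$, for $n\in\mathbb Z^d$, be the least positive integer for which the event of Lemma \ref{lem:local} holds for $\Pi-n$. If $\nabla f\not\equiv0$, the supremum on the left of \eqref{stab} is attained at some $y_0\in n+[0,1]^d$. Since $\ip y\le\ip{y_0}\ip{y-y_0}$, the lemma applies to $f/|\nabla f(y_0)|$. This gives \eqref{stab} with
\[
W=C_k\sup_n e^{2\ell_n}\ip n^{-k}.
\]
Because $c$ does not depend on $k$, the Borel--Cantelli lemma shows that $W<\infty$ for large $k$.

Moreover $\E W^6\le C\,\E e^{12\ell_0}$, which is finite if $d\ge2$ or $c>12$. Superposing independent copies of $\Pi$ multiplies $c$ by their number, so $c>12$ for large $r$. Finally, if $d=1$ and $|f'|$ is even, we may take $y_0\ge0$ and $n\ge0$. Then only positive points of $\Pi$ are used.

\end{document}
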